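# Hierarchical Federated Learning: The Optimal High-Dimensional Convergence Exponent When Mobile Users Lose Their Sessions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical federated learning (HFL), a user that loses its session at a handover also loses what it has downloaded. We show that, with heterogeneous data, this changes the exponent of the best worst-case convergence rate. Suppose that a time slot carries one bit per model parameter, that $N$ users keep no state between sessions, and that a session survives each slot with probability $p$. For $L$-smooth non-convex losses with initial gap $\Delta$, put $K=L\Delta/\epsilon^2$ and $\theta=\log_2(1/p)$. With exact local gradients and an ideal backhaul, the minimax number of slots needed to find an $\epsilon$-stationary point is $K+K^{1+\theta}/N+(K/\sqrt N)^{1+\theta}$, up to logarithmic factors and constants depending on $p$. The lower bound allows arbitrary messages and unlimited computation. It requires large $K$, at least 48 users, dimension at least of order $K\sqrt N\log^2(KN)$, and a permitted gradient divergence of at least $\sqrt{L\Delta}$. For more general Markov mobility, a spectral radius replaces $p$.**

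## I. Introduction

Federated learning trains a shared model on data that remain on the users' devices [2]. In a mobile network it is organized as a hierarchy, in which users talk to edge servers and edge servers talk to a cloud [3]. The users' data differ, and the users move between cells during training.

These two features interact. Feng et al. [4] observed that accuracy falls sharply when high mobility meets non-IID data. Dong, Yang, Feng, and Sun [1] explained this for hierarchical averaging in which departing users are dropped. In their bound, the gradient divergence within a cell is multiplied by $1/p_m-1$, where $p_m$ is the probability of staying for an edge interval. This is an upper bound for one algorithm. With a tuned learning rate, it gives a squared gradient norm of order $T^{-1/2}$ after $T$ steps for every $p_m>0$. It leaves open whether the interaction is unavoidable, and how large it must be.

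This paper answers both questions for users that keep no state between sessions. The key is to count the time needed to download a model. Higher accuracy needs a more precise download, hence a longer session, and long sessions are exponentially rare. Our contributions, for smooth non-convex losses, are as follows:

1) We prove that every protocol needs order
$$\Psi=K+\frac{K^{1+\theta}}{N}+\Big(\frac{K}{\sqrt N}\Big)^{1+\theta}\tag{1}$$
slots in the worst case, where $\theta$ is the decay rate of session lengths. The bound holds for large $K$, $N\ge48$, high dimension, and permitted divergence $\zeta\ge\sqrt{L\Delta}$. The exponent of $\epsilon$ is the same for every fixed $\zeta>0$.

2) We give a protocol that attains (1) up to logarithmic factors, using exact local gradients and an ideal backhaul. The optimal dimension-free rate for the squared gradient norm therefore has exponent $1/(1+\theta)$.

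3) We show that the slowdown needs both causes. Without session loss, about $K$ slots suffice. With $\zeta\le\epsilon/8$ and unlimited local computation, $O(\log K)$ slots suffice at any mobility.

### A. Related Works

*1) Federated Learning with Mobile Users:* The analyses in [1], [4] drop users that change cells, and [1] builds on the upward and downward divergences of [5]. When users carry models between servers, mobility can accelerate training [6]. These works bound particular algorithms and treat the delivery of a model as exact. Users without persistent state are a standard assumption in cross-device learning [7].

*2) Limits of Distributed Optimization:* Finding a stationary point takes $\Omega(K)$ gradient queries [8], and $\Omega(\sqrt NK)$ component queries for individually smooth finite sums [9]. The downlink lower bounds in [10], [11] concern zero-respecting methods with random sparsification. Salehkaleybar et al. [12] determined the limits of one-shot convex learning, which has no downlink. A bound on the number of steps and a separate bound on the download precision would give only the *sum* of two costs in our setting. The main step here is to prove that the costs *multiply*, for arbitrary protocols.

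*3) Techniques:* Our lower bound draws on chain functions [8], asymmetric communication complexity [13], pointer chasing [14], secret sharing [15], and set disjointness, which was applied to optimization in [16]. Our protocol adapts multilevel estimation [12], [17], nested variance reduction [18], and unbiased rounding [19].

## II. System Model

### A. Network Setup

There are $N$ users, $M$ edge servers, and one cloud server. User $n$ holds a loss $F_n:\mathbb R^d\to\mathbb R$, and the global loss is
$$f(w)=\frac1N\sum_{n=1}^NF_n(w).$$
The servers have an ideal backhaul, so we treat them as a single *coordinator* with unlimited memory. It observes each user's cell and the ends of its sessions.

### B. Federated Model Training

*1) Slots:* In each slot, every user receives $d$ bits from its edge server and then returns $d$ bits. Different users may receive different messages.

*2) Sessions:* Each user's slots are divided into consecutive sessions. Its reply may be any function of its loss, its index, the slot index, randomness shared by all parties, and the bits received *during its current session*. Local computation is unlimited. A lower bound in this model therefore covers local SGD with any number of steps and any compression scheme.

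*3) Output:* After $T$ slots, the coordinator outputs $\hat w$. It succeeds if $\hat w$ is *$\epsilon$-stationary*, meaning $\|\nabla f(\hat w)\|\le\epsilon$.

### C. User Mobility Model

Users move independently of one another and of the losses. Between two slots, a user moves from cell $m$ to cell $m'$ with probability $P_{mm'}$. It makes this move *and keeps its session* with probability $Q_{mm'}\le P_{mm'}$. Let $\rho$ be the spectral radius of $Q$, and define
$$\theta=\log_2(1/\rho).$$
If every handover ends the session, as in [1], then $Q$ is the diagonal part of $P$. A common staying probability $p$ then gives $Q=pI$ and $\rho=p$.

### D. Illustration of the Impact of Mobility

The following heuristic explains (1). A stationary point can lie at distance of order $\Delta/\epsilon$ from the origin, while gradients can change by $\epsilon$ over distance $\epsilon/L$. The ratio of these lengths is $K$. Describing the current model to a user without state thus takes about $\log_2K$ slots, and a session lasts that long with probability about $K^{-\theta}$. If each of $K$ steps needs such a session, training takes $K^{1+\theta}/N$ slots.

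A protocol might try to take most steps with short sessions, or let users optimize on their own. The lower bound has to exclude all such strategies.

## III. Convergence Analysis

We work under three assumptions.

**Assumption 1** (Smoothness and Initial Gap): *Each $\nabla F_n$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2** (Bounded Divergence): *For all $n$ and $w$, $\|\nabla F_n(w)-\nabla f(w)\|\le\zeta$.*

**Assumption 3** (Mobility): *$P$ is irreducible and aperiodic, $Q_{mm'}>0$ if and only if $Q_{m'm}>0$, and $\rho>0$.*

Assumption 2 bounds both divergences of [1], [5] by $\zeta$, for every assignment of users to cells.

Let $T^*$ be the least $T$ for which some protocol succeeds with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2. Put
$$K=\frac{L\Delta}{\epsilon^2},\qquad Z=\frac{\zeta^2}{\epsilon^2},\qquad \Lambda=\log_2(2KN+Z).$$
The symbols $C,c$ denote positive absolute constants. The constants $C_\star,c_\star$ depend only on $(P,Q)$, and only on $p$ when $Q=pI$.

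We begin with the probability that $D$ consecutive slots lie in one session.

**Lemma 1:** *There are $c_0>0$ and an integer $\tau_0\ge0$, depending only on $(P,Q)$, such that for all $D\ge1$, entrywise,*
$$Q^{D-1}\mathbf 1\le c_0^{-1}\rho^D\mathbf 1,\qquad P^{\tau_0}Q^{D-1}\mathbf 1\ge c_0\rho^D\mathbf 1 .$$
*For $Q=pI$, one can take $\tau_0=0$ and $c_0=p$.*

*Proof:* After reordering the cells, $Q$ is block diagonal with irreducible or scalar blocks. The Perron–Frobenius theorem gives a positive vector $v$ with $Qv\le\rho v$, which implies the first bound. For the second, choose $\tau_0$ so that $P^{\tau_0}$ is positive, and use $\mathbf 1^\top Q^{D-1}\mathbf 1\ge\rho^{D-1}$. ■

The upper bound uses short sessions for coarse gradient information and long sessions for fine corrections.

**Lemma 2:** *For all $K\ge1$ and all $N,d,\zeta$, we have $T^*\le C_\star\Lambda^5\Psi$. If $\zeta\le\epsilon/8$, then $T^*\le C\log_2(2K)$.*

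*Proof:* See Appendix A. ■

For the lower bound, fix a horizon $T\ge1$, integers $r,J\ge1$, and a real number $U\ge8$. Put $k=24r$ and $B=NTd$. Let $q$ be the least power of two with $q\ge B^4$, and let $d_1=\lceil400\ln q\rceil$. We require
$$2k\le N,\qquad Jkd_1\log_2U\le d,\tag{2}$$
$$\sqrt k\,(J+U)\le c_1K,\qquad k+J\le c_1Z,\tag{3}$$
where $c_1\le1$ is a sufficiently small absolute constant.

The hard instance has a hidden location and a chain of secrets $S_1,\dots,S_J$. Two groups of users, the *checkers*, know the location. They reward the correct secrets but cannot identify them. The other $k$ groups, the *guides*, hold shares of each secret. A guide can look up its share only if it is told the location and a key given by the previous secret.

**Lemma 3:** *Under (2) and (3), the random instance of Appendix B always satisfies Assumptions 1 and 2. Except with probability $J/q$, a fixed decoder recovers $S_J$ from every $\epsilon$-stationary point.*

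*Proof:* See Appendix B. ■

Put $D=\lfloor\log_2U\rfloor-2$. Call the pair $(n,t)$ *mature* if, at slot $t$, the current session of user $n$ contains more than $D$ slots, counting slot $t$.

**Lemma 4:** *Assume (2) and (3), and fix all trajectories and sessions. If $T<J$, or if there are fewer than $rJ$ mature pairs, then every protocol succeeds on this random instance with probability at most $1/10$.*

*Proof:* See Appendix C. ■

**Remark 1:** *Lemma 4 does not use the Markov model. On any mobility trace, long sessions are needed at every stage of the chain, however the short sessions are used.*

These lemmas give the main result.

**Theorem 1:** *Let Assumptions 1–3 hold and $K\ge1$. Then $T^*\le C_\star\Lambda^5\Psi$. Suppose in addition that*
$$N\ge48,\qquad \min\{K,Z\}\ge C,\qquad d\ge C_\star K\sqrt N\log^2(KN).$$
*Then*
$$T^*\ge c_\star\min\{K,Z\}\Big(1+\frac{K^\theta}{N}\Big).\tag{4}$$
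*If also $\zeta^2\ge L\Delta$, then*
$$c_\star\Psi\le T^*\le C_\star\Lambda^5\Psi.\tag{5}$$

*Proof:* See Appendix D. ■

**Remark 2:** *For $\zeta^2\le L\Delta$, the bound (4) contains the product $(\zeta^2/\epsilon^2)\cdot K^\theta/N$. Thus mobility amplifies heterogeneity for every protocol, and the amplifying factor grows with the required accuracy. For fixed $N,L,\Delta$ and $\zeta>0$, both bounds scale as $\epsilon^{-2(1+\theta)}$, up to logarithms.*

**Remark 3:** *In the regime of (5), and up to the same factors, the best achievable value of $\epsilon^2$ is*
$$L\Delta\Big(\frac1T+\frac1{(NT)^{1/(1+\theta)}}+\frac1{\sqrt N\,T^{1/(1+\theta)}}\Big).$$
*The last two terms exchange roles at $\rho=1/2$. Below this value, no protocol has a dimension-free guarantee of order $T^{-1/2}$. This is consistent with [1], where an exact model fits in one edge interval at every accuracy.*

## IV. Examples

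We evaluate the exponent in three cases. These are calculations from Theorem 1, not simulations.

*1) Unequal cells:* If every handover ends the session, then $\rho=\max_mP_{mm}$. The cell in which users stay longest sets the exponent.

*2) Partly successful handovers:* Suppose that all staying probabilities equal $p$, cell adjacency is symmetric, and a handover preserves the session with probability $h$. Every row of $Q$ sums to $p+h(1-p)$, so this number is $\rho$.

*3) A large model:* With $10^9$ parameters and 100 Mbit/s, a slot lasts 10 seconds. Taking $p=\exp(-10\text{ s}/\text{mean dwell time})$ gives the following values.

| Mean dwell time | $h$ | $\theta$ | Rate exponent $1/(1+\theta)$ |
|---|---|---|---|
| 60 s | 0 | 0.24 | 0.81 |
| 10 s | 0 | 1.44 | 0.41 |
| 10 s | 0.9 | 0.09 | 0.91 |

## V. Conclusion

We determined the minimax training time of non-convex HFL, up to logarithmic factors, in high dimension and under large heterogeneity, when users keep no state between sessions. The survival rate of a session sets the exponent, and no aggregation or compression rule can improve it in the worst case. Preserving sessions across handovers does improve it.

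For $\epsilon\ll\zeta\ll\sqrt{L\Delta}$, the exact dependence on $\zeta$ and $N$ remains open. Our hard losses also have exponentially long descriptions, so structured model classes may admit faster rates.

## Appendix A: Proof of Lemma 2

Constants in $O(\cdot)$ may depend on $\rho$, $c_0$, and $\tau_0$.

*1) Outer iteration.* Let $\eta=\epsilon/(2L)$, $I=\lceil8K\rceil+1\le10K$, and $w_0=0$. Given an estimate $g_i$, the coordinator outputs $w_i$ if $\|g_i\|\le3\epsilon/4$. Otherwise it sets $w_{i+1}=w_i-\eta g_i/\|g_i\|$. It runs at most $I$ iterations, so $\|w_i\|\le10K\eta$. Suppose that
$$\|g_i-\nabla f(w_i)\|\le\epsilon/4\quad\text{for all }i.\tag{6}$$
Then any output is $\epsilon$-stationary. Every step lowers $f$ by at least $\eta\epsilon/2-L\eta^2/2=\epsilon^2/(8L)$, so an output occurs at some $i<I$.

*2) Anchors.* Let $l^*=\lfloor\log_2\min\{\sqrt N,K\}\rfloor$. For $0\le l\le l^*$, fix a maximal $(2^l\eta/4)$-separated subset of the ball of radius $10K\eta$. By comparing volumes, it has at most $(81K/2^l)^d$ points. Let $z_i^l$ be its point nearest to $w_{2^l\lfloor i/2^l\rfloor}$. Then
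$$\|z_i^0-w_i\|\le\eta/4,\qquad\|z_i^l-z_i^{l+1}\|\le2^{l+1}\eta .$$
Given $z_i^l$, there are at most $9^d$ possible values of $z_i^{l+1}$. The pair can therefore be broadcast in $\lceil\log_2(K/2^l)\rceil+10$ slots.

Write $\delta_n^l=\nabla F_n(z_i^l)-\nabla F_n(z_i^{l+1})$. Then $\|\delta_n^l\|\le2^l\epsilon$, and
$$\nabla f(z_i^0)=\nabla f(z_i^{l^*})+\sum_{l<l^*}\frac1N\sum_n\delta_n^l .\tag{7}$$
To obtain (6), it suffices to estimate each of the $l^*+1$ terms within $\epsilon'=\epsilon/(8(l^*+1))$. The term at level $l$ changes only when $2^l$ divides $i$, and we refresh its estimate only then. This happens at most $11K/2^l$ times, or $22K$ times over all levels. A failure probability of $1/(100K)$ per refresh is thus enough.

*3) Trials.* Put $D_l=\lceil\log_2(K/2^l)\rceil+14$. In a level-$l$ trial, the coordinator notes the users' cells and waits $\tau_0$ slots. It then uses $D_l$ slots to broadcast the anchors and collect up to $4d$ bits from each user. User $n$ *completes* the trial if these $D_l$ slots lie in one session. Given the past, this has a known probability $\pi_n$, and Lemma 1 gives
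$$1/\pi_n\le c_0^{-1}\rho^{-D_l}=O\big((K/2^l)^\theta\big).$$
The schedule of trials below is deterministic. The slot index therefore tells each user what is being requested.

*4) Levels below $l^*$.* A user rounds each coordinate of $\delta_n^l$, randomly and without bias, to an adjacent multiple of $2^l\epsilon/\sqrt d$. The result $\hat\delta_n$ has norm at most $2^{l+1}\epsilon$. Its integer coordinates have $\ell_1$ norm at most $2d$, so signs and a unary code take at most $4d$ bits.

Average $\mathbf 1\{n\text{ completes}\}\,\hat\delta_n/\pi_n$ over all users and $R$ trials. Each summand has conditional mean $\delta_n^l$, and the errors are uncorrelated. The mean squared error is at most $4^{l+1}\epsilon^2/(RNc_0\rho^{D_l})$. Hence some
$$R=O\big(1+\Lambda^24^l(K/2^l)^\theta/N\big)$$
gives error at most $\epsilon'/3$ with conditional probability at least $3/4$.

Repeat this $O(\Lambda)$ times, and select an estimate within $2\epsilon'/3$ of more than half of the estimates. By Azuma's inequality, except with probability $1/(100K)$, more than half have error at most $\epsilon'/3$. In that case the selection exists and has error at most $\epsilon'$.

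A trial takes $O(\Lambda)$ slots, and $2^l\le\sqrt N$. These levels therefore take
$$O(\Lambda^4)\sum_{l<l^*}\Big(\frac K{2^l}+\frac{2^{l(1-\theta)}K^{1+\theta}}N\Big)=O(\Lambda^5\Psi)$$
slots in total.

*5) Top level.* Since $\|\nabla f(0)\|\le\sqrt{2L\Delta}$, we have $\|\nabla F_n(z_i^{l^*})\|\le7K\epsilon+\zeta$. A fixed quantizer describes this vector within $\epsilon'$ by $O(\Lambda)$ blocks of $d$ bits. Each trial requests one block. Requesting each block $O(\Lambda\rho^{-D_{l^*}})$ times collects all blocks from all users, except with probability $1/(100K)$. Over all refreshes, this takes $O(\Lambda^3(K/2^{l^*})^{1+\theta})=O(\Lambda^3\Psi)$ slots. This proves the first claim.

*6) Small divergence.* If $\zeta\le\epsilon/8$, user 1 runs step 1 alone with target $\epsilon/2$, using $\nabla F_1$ as the estimate. It obtains an $(\epsilon/2)$-stationary point of norm at most $10K\epsilon/L$. Rounding this point within $\epsilon/(2L)$ takes at most $Cd\log_2(2K)$ bits and leaves it $\epsilon$-stationary. The user sends one block per slot, recomputing the same point each time. ■

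## Appendix B: Proof of Lemma 3

*1) Secrets and tables.* Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree at most $4r+2$. Identify the guides $g=1,\dots,k$ with distinct nonzero field elements. Evaluations of a uniform polynomial at any $4r+3$ distinct points are independent and uniform.

Put $d_0=d-Jkd_1$. Let $\mathcal A$ be a maximal 5-separated subset of the ball of radius $5U$ in $\mathbb R^{d_0}$. Comparing volumes and using (2),
$$|\mathcal A|\ge U^{d_0}\ge(U/2)^d.\tag{8}$$

Draw $a\in\mathcal A$ and $S_1,\dots,S_J\in\mathcal P$ independently and uniformly, and let $S_0=0$. Guide $g$ has a table with entries $X_g(a',j,u)\in\mathbb F_q$, indexed by $a'\in\mathcal A$, $j\in[J]$, and $u\in\mathbb F_q$. Checker $b\in\{1,2\}$ has, for each $j$, a list $Y_b(j,\cdot)$ of $q^{2r+1}$ polynomials. All entries are independent and uniform, except that
$$X_g\big(a,j,S_{j-1}(0)\big)=S_j(g),\qquad Y_b(j,\iota_{b,j})=S_j,\tag{9}$$
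where the positions $\iota_{b,j}$ are independent and uniform.

Call the instance *good* if, for every $j$, the two lists have only $S_j$ in common. By a union bound, it fails to be good with probability at most $Jq^{4r+2}/q^{4r+3}=J/q$.

*2) Cones.* Fix unit vectors $e(\sigma)\in\mathbb R^{d_1}$, $\sigma\in\mathbb F_q$, with pairwise inner products at most $1/9$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Let $e_g(\sigma)\in\mathbb R^{kd_1}$ equal $e(\sigma)$ in its $g$-th part and zero elsewhere. For $s\in\mathcal P$ and $x\in\mathbb R^{kd_1}$, define
$$c_s=\frac1{\sqrt k}\sum_ge_g(s(g)),\qquad\varphi_s(x)=\langle x,c_s\rangle-\frac{\sqrt3}2\|x\|.$$

Distinct polynomials agree at no more than $4r+2\le k/4$ points. Hence $\langle c_s,c_{s'}\rangle\le\frac14+\frac34\cdot\frac19=\frac13$, and these unit vectors are more than $70^\circ$ apart. The cones $\{\varphi_s\ge0\}$ have half-angle $30^\circ$ and meet only at the origin. Thus every point has a neighborhood that meets at most one of the sets $\{\varphi_s\ge1\}$. On such a set, $\|\nabla\varphi_s\|\le2$ and $\|\nabla^2\varphi_s\|\le1$.

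Fix a smooth nondecreasing function $\psi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define
$$\gamma(u)=\int_0^u\psi,\qquad\ell(x)=\sum_s\psi(\varphi_s(x)-2)\in[0,1],$$
$$\Pi(x)=x\,\big(1-\psi(\|x\|-102)\big),\qquad\chi(y)=1-\psi(\|y\|-1).$$
The first two derivatives of $\ell$, $\Pi$, and $\chi$ are bounded by absolute constants, and $\|\Pi\|\le103$.

*3) Losses.* Write the variable as $(y,x_1,\dots,x_J)$, with $y\in\mathbb R^{d_0}$ and $x_j\in\mathbb R^{kd_1}$. Let $\ell_j=\ell(x_j)$, and define
$$H_g^{a'}=\sum_{j=1}^J\Big(\prod_{i<j}\ell_i\Big)(1-\ell_j)\,h_j,\qquad h_j=-\big\langle\Pi(x_j),\,e_g(X_g(a',j,u_j))\big\rangle.\tag{10}$$
Here $u_1=0$. For $j>1$, $u_j=s(0)$ for the unique $s$ with $\varphi_s(x_{j-1})>2$. If there is no such $s$, the $j$-th term vanishes. Each $u_j$ can be taken locally constant, so (10) is smooth. Put
$$G_g=\sum_{a'\in\mathcal A}\chi(y-a')\,H_g^{a'},$$
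$$V_b=C_3\sqrt{1+\|y-a\|^2}+\sum_j\Big[C_2\gamma(\|x_j\|-100)+C_1\sum_s\omega_{b,j}(s)\,\gamma(\varphi_s(x_j)-1)\Big].$$
The weight $\omega_{b,j}(s)$ is $-1$ if $s$ is in the list $Y_b(j,\cdot)$, and $3$ otherwise. Take $C_1=1+206\sup\psi'$. The constants $C_2\ge C_1$ and $C_3$ are chosen below. In a good instance, the mean weight $\bar\omega_j=(\omega_{1,j}+\omega_{2,j})/2$ is $-1$ at $S_j$ and at least 1 elsewhere.

Give each guide $n_0=\lfloor N/(2k)\rfloor$ users, with unscaled loss $\bar F_n=\frac N{kn_0}G_g$. Split the other users into two checker groups of sizes $n_b\ge N/5$, with $\bar F_n=\frac N{2\sqrt k\,n_b}V_b$. The mean of the $\bar F_n$ is $\Phi/\sqrt k$, where
$$\Phi=\frac1{\sqrt k}\sum_gG_g+\frac{V_1+V_2}2 .$$
The function $k^{-1/2}\sum_gH_g^{a'}$ again has the form (10), with a unit vector in each $h_j$. By (9), this vector is $c_{S_j}$ when $a'=a$ and $u_j=S_{j-1}(0)$.

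*4) Smoothness and gap.* Any function of the form (10) with unit vectors equals $H_1$ in the recursion
$$H_j=(1-\ell_j)h_j+\ell_jH_{j+1},\qquad H_{J+1}=0 .$$
Thus $|H_j|\le103$. Let primes denote derivatives along a unit direction $(\xi_1,\dots,\xi_J)$. Since $1-\ell$ is nonnegative with Lipschitz gradient, $|\ell_j'|\le C\sqrt{1-\ell_j}\,\|\xi_j\|$. Therefore
$$|H_j'|\le C\sqrt{1-\ell_j}\,\|\xi_j\|+\ell_j|H_{j+1}'|.$$
Unroll this inequality and apply Cauchy–Schwarz, using $\sum_{i\ge j}(1-\ell_i)\prod_{j\le i'<i}\ell_{i'}\le1$. This gives $|H_j'|\le C$ for all $j$. Differentiating the recursion twice then gives
$$|H_j''|\le C\|\xi_j\|^2+C\sqrt{1-\ell_j}\,\|\xi_j\|+\ell_j|H''_{j+1}|,$$
and the same argument yields $|H_j''|\le C$. Let $C_0$ be an absolute bound on these derivatives. It does not depend on $J$.

The functions $\chi(\cdot-a')$ have disjoint supports, so $G_g$ has bounded gradient and Hessian. The Hessian of $V_b$ is block diagonal and bounded, and $\|\nabla V_b\|\le C\sqrt J$. Hence, for an absolute constant $C_4$,
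$$\|\nabla^2\bar F_n\|\le C_4,\qquad\|\nabla\bar F_n\|\le C_4\big(1+\sqrt{J/k}\big).\tag{11}$$
Each bracket in $V_b$ is at least $C_2(\|x_j\|-101)_+-C_1\|x_j\|\ge-101C_1$. Also $\|a\|\le5U$. It follows that
$$\Phi(0)-\inf\Phi\le C(J+U).\tag{12}$$

*5) Stationary points.* Let the instance be good and suppose that $\|\nabla\Phi\|<1/50$. We show that $\varphi_{S_j}(x_j)\ge3$ for every $j$.

If $\|y-a\|\ge1$, then $\|\nabla_y\Phi\|\ge C_3/\sqrt2-103\sup\psi'$. Choose $C_3$ to make this at least 1. So $\|y-a\|<1$, where only the location $a$ is active and $\chi(y-a)=1$.

Suppose that $j$ is the first index with $\varphi_{S_j}(x_j)<3$. Then $\ell_i=1$ for $i<j$, and $u_j=S_{j-1}(0)$. Write $x=x_j$, $c^*=c_{S_j}$, and $\hat x=x/\|x\|$, with $\hat x=0$ if $x=0$. If $\|x\|\ge101$, the radial derivative in $x$ is at least $C_2-C_0-6C_1$. Choose $C_2$ to make this at least 1. So $\|x\|<101$, and
$$\nabla_x\Phi=\lambda\hat x-(1-\ell_j)c^*+\mu\nabla\varphi_s(x),\qquad\lambda=C_2\psi(\|x\|-100)\ge0 .$$
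Here $s$ is the polynomial with $\varphi_s(x)>1$, and
$$\mu=C_1\bar\omega_j(s)\,\psi(\varphi_s(x)-1)+(H_{j+1}-h_j)\,\psi'(\varphi_s(x)-2).$$
If there is no such $s$, then $\mu=0$. By the choice of $C_1$, $\mu$ is zero or has the sign of $\bar\omega_j(s)$. Moreover, $|\mu|\ge1$ whenever $\ell_j>0$, so $\max\{1-\ell_j,|\mu|\}\ge1$.

We use the following fact: if two vectors are at an angle of at least $\alpha$, where $\alpha\le90^\circ$, their distance is at least $\sin\alpha$ times the larger norm.

*Case 1: $s$ exists and $s\ne S_j$.* Then $\mu\ge0$. Both $\hat x$ and $\nabla\varphi_s=c_s-\frac{\sqrt3}2\hat x$ are within $60^\circ$ of $c_s$. So $v=\lambda\hat x+\mu\nabla\varphi_s$ is zero or at least $10^\circ$ from $c^*$. Also $\|v\|\ge\langle v,c_s\rangle\ge0.13\mu$. Thus $\|\nabla_x\Phi\|\ge0.13\sin10^\circ>1/50$.

*Case 2: $s=S_j$, or there is no $s$.* Then $\mu\le0$, and
$$\nabla_x\Phi=\Big(\lambda+\frac{\sqrt3}2|\mu|\Big)\hat x-(1-\ell_j+|\mu|)\,c^* .$$
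If $\|x\|\le100$, then $\lambda=0$ and the norm is at least $1-\sqrt3/2$. Otherwise $\langle\hat x,c^*\rangle<\sqrt3/2+0.03<0.9$, and the norm is at least $\sin25^\circ$.

Both cases contradict $\|\nabla\Phi\|<1/50$. In particular, $S_J$ is the unique $s$ with $\varphi_s(x_J)\ge3$.

*6) Scaling.* Put $\nu=100C_4\sqrt k\,\epsilon/L$ and $F_n(w)=(L\nu^2/C_4)\bar F_n(w/\nu)$. These losses are $L$-smooth, and $\nabla f(w)=100\epsilon\,\nabla\Phi(w/\nu)$. Step 5 therefore applies to every $\epsilon$-stationary point. By (11) and (12), the divergence is at most $C\epsilon\sqrt{k+J}$ and the gap is at most $C\sqrt k(J+U)\epsilon^2/L$. For small $c_1$, (3) gives Assumptions 1 and 2. ■

## Appendix C: Proof of Lemma 4

We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information, and $\mathrm{TV}$ for total variation distance. The following fact is a form of Shearer's entropy inequality.

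**Lemma 5:** *Let $X$ be uniform on a set $\mathcal R\subseteq\Gamma^{\mathcal E}$ of density at least $2^{-3B}$, and let $W$ be a function of $X$ with at most $B$ bits. Let $e$ be a random tuple of distinct addresses that contains each address with probability at most $\beta$. Given $e$, let $v$ be a uniform tuple of values. Then*
$$\mathbb E_{e,v}\,\mathrm{TV}\big(\mathrm{Law}(W\mid X_e=v),\,\mathrm{Law}(W)\big)\le\sqrt{8\beta B},$$
*where the distance is taken to be 1 if the event $X_e=v$ is impossible.*

*Proof:* For fixed $e$, let $\delta_e$ be the distance between $\mathrm{Law}(W,X_e)$ and $\mathrm{Law}(W)\otimes\mathrm{Unif}$. For impossible $v$, take the conditional law to be a point mass at a new symbol. By the triangle inequality, the mean distance over $v$ is at most $\mathrm{TV}(\mathrm{Law}(X_e),\mathrm{Unif})+\delta_e\le2\delta_e$.

Order the addresses. Pinsker's inequality and the chain rule give
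$$2\delta_e^2\le|e|\ln|\Gamma|-\mathsf H(X_e\mid W)\le\sum_{i\in e}\big(\ln|\Gamma|-\mathsf H(X_i\mid X_{<i},W)\big).$$
The summands are nonnegative. Over all addresses they total $|\mathcal E|\ln|\Gamma|-\mathsf H(X\mid W)\le4B$. Thus $\mathbb E\delta_e^2\le2\beta B$, and Jensen's inequality finishes the proof. ■

Fix the shared randomness, so that the protocol is deterministic. We bound the probability that its decoded output equals $S_J$.

*1) Removing the guides' short sessions.* Let $A_g$ list the replies of the users of guide $g$, at all pairs $(n,t)$ that are not mature, to every possible string received in the current session. This list is a function of $X_g$. Together, the lists have at most $B2^{dD}\le B(U/4)^d$ bits.

Since $S_j(0)$ and $S_j(g)$ are independent and uniform, $X_g$ is uniform and independent of $a$. Its slices $X_g^{a'}=X_g(a',\cdot,\cdot)$ are therefore independent. Hence
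$$\mathsf I(A_g;\,a,X_g^a)=\frac1{|\mathcal A|}\sum_{a'}\mathsf I(A_g;X_g^{a'})\le\frac{\mathsf H(A_g)}{|\mathcal A|}.\tag{13}$$

The instance can be generated in three steps.

1. Draw $a$, the secrets, the positions, the checkers' lists, and the slices $X_g^a$.
2. Draw each $A_g$ given $(a,X_g^a)$.
3. Draw the rest of each $X_g$ given $(a,X_g^a,A_g)$, using independent auxiliary randomness.

A guide's replies at non-mature pairs are read from $A_g$. All other replies are computed from the losses.

Now modify the second step by drawing each $A_g$ from its marginal law, independently of everything else. If the conditioning in the third step becomes impossible, complete the table arbitrarily. By (8) and (13), the relative entropy of the original experiment with respect to the modified one is at most $B2^{-d}\le B^{-3}$. Here we used $d\ge d_1\ge4\log_2B$. By Pinsker's inequality, the modification changes any probability by at most $1/B$.

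In the modified experiment, fix $a$, all $A_g$, and the auxiliary randomness. What remains is a deterministic blackboard protocol among $k+2$ parties. A checker's input is $Y_b$, and a guide's input is $X_g^a$. Let $\mathcal O_t$ be the set of guides with a mature user in slot $t$. In that slot, the two checkers and the guides in $\mathcal O_t$ write simultaneously. Each message depends only on the writer's input and the earlier blackboard. The total length is at most $B$ bits, and the output is a function of the blackboard.

*2) A disclosure schedule.* Let $\Sigma$ consist of all $S_j$ and $\iota_{b,j}$. Given $\Sigma$, the inputs are independent. Each is uniform subject to its $J$ constraints in (9), one per stage.

Maintain a current stage $j$ and a set $\mathcal G$ of fewer than $r$ guides, starting from $j=1$ and $\mathcal G=\emptyset$. The *disclosed information* consists of $S_i,\iota_{1,i},\iota_{2,i}$ for $i<j$, and the shares $S_j(g)$ for $g\in\mathcal G$. After slot $t$, add $\mathcal O_t$ to $\mathcal G$. If now $|\mathcal G|\ge r$, increase $j$ by one and empty $\mathcal G$.

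This schedule depends only on the fixed sessions. Each increase uses at least one slot and at least $r$ mature pairs. Under either hypothesis of Lemma 4, we therefore have $j\le J$ throughout, including after slot $T$.

*3) An ideal process.* In a slot with current stage $j$, call a writer's constraint *open* in the following cases:

- For a checker, it belongs to a stage $i<j$.
- For a guide, it belongs to a stage $i\le j$.

The other constraints are *closed*. Let $\mathcal R$ be the set of the writer's inputs that are consistent with its earlier messages and satisfy its open constraints.

Given $\Sigma$ and the blackboard, the inputs remain independent, because each message restricts only its writer's input. In the *real* process, a message thus has the law obtained by drawing an input uniformly from $\mathcal R$, conditioned on the closed constraints.

In the *ideal* process, each writer independently draws from $\mathcal R$ without this conditioning. It writes a fixed message if $\mathcal R$ is empty. An ideal message depends on $\Sigma$ only through information disclosed by the end of its slot. By induction, the ideal blackboard is conditionally independent of $\Sigma$ given the disclosed information. Fewer than $r$ shares of $S_J$ are ever disclosed, so the ideal output decodes to $S_J$ with probability at most $1/q$.

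*4) Comparing the processes.* Call $\mathcal R$ *large* if its density among all possible inputs is at least $2^{-3B}$.

Consider the real process given $\Sigma$. Except with probability $2^{-B}$, the final blackboard has conditional probability at least $2^{-2B}$. This probability is the product, over parties, of the fractions of constrained inputs consistent with the blackboard. Each fraction is then at least $2^{-2B}$. The constrained inputs have density at least $q^{-(4r+3)J}\ge2^{-B}$, by (2). So, except with probability $2^{-B}$, every set $\mathcal R$ in the real process is large.

Next, under the ideal process, we bound the expected distance between the two laws of a message when $\mathcal R$ is large.

*Guide $g$.* Condition on the blackboard, the disclosed information, and $S_j(g)$. This fixes $\mathcal R$. At most $r$ shares of $S_j$ are fixed, so $S_j(0)$ remains uniform. The closed constraints have addresses $(i,S_{i-1}(0))$ and values $S_i(g)$, for $i>j$. These values are uniform and independent of the addresses. Lemma 5 with $\beta=1/q$ gives the bound $\sqrt{8B/q}$.

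*Checker $b$.* Condition on the blackboard and the disclosed information. The closed constraints have addresses $(i,\iota_{b,i})$ for $i\ge j$, so $\beta=q^{-2r-1}$. Their values $(S_j,\dots,S_J)$ are independent of the addresses, and have density at most $q^r$ relative to the uniform law. Lemma 5 gives the bound $q^r\sqrt{8Bq^{-2r-1}}=\sqrt{8B/q}$.

Run both processes with the same $\Sigma$, coupling their messages maximally while the blackboards agree. A first disagreement occurs either when some real set $\mathcal R$ is not large, or at a message whose set is large. There are at most $(k+2)T\le B$ messages. So the processes disagree with probability at most
$$2^{-B}+B\sqrt{8B/q}\le2^{-B}+\sqrt{8/B}.$$

Combining this with Lemma 3, the protocol succeeds with probability at most
$$\frac Jq+\frac1B+\frac1q+2^{-B}+\sqrt{\frac8B}.$$
Condition (2) implies $J\le B$ and $B>10^6$, so this is less than $1/10$. ■

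## Appendix D: Proof of Theorem 1

The upper bound is Lemma 2. For the lower bounds, take a protocol with success probability at least $2/3$. We may assume $1\le T\le3K^{1+\theta}$, since $\Psi\le3K^{1+\theta}$.

Let $k=24r$ satisfy $k\le\min\{N/2,\,c_1Z/2,\,K\}$, and set
$$U=\frac{c_1K}{2\sqrt k},\qquad J=\Big\lfloor\min\Big\{U,\frac{c_1Z}2\Big\}\Big\rfloor .$$
For large $K$ and $Z$, we have $U\ge8$, $J\ge1$, and (3). Moreover, $Jk\le K\sqrt N$, $U\le K$, and $d_1\le C(1+\theta)\log(KNd)$. Since $d/\log(KNd)$ increases with $d$, the dimension hypothesis with a large enough $C_\star$ gives (2).

By Lemma 4, we must have $T\ge J$. Also, there must be at least $rJ$ mature pairs with probability greater than $1/2$. By Lemma 1, their expected number is at most
$$NTc_0^{-1}\rho^{D+1}\le NTc_0^{-1}(4/U)^\theta .$$
Markov's inequality now gives
$$T\ge\max\Big\{J,\ \frac{c_0\,rJ}{2N}\Big(\frac U4\Big)^\theta\Big\}.\tag{14}$$

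Taking $r=1$ in (14) proves (4). If $Z\ge K$, this gives the first two terms of $\Psi$. The third term exceeds both only if $\theta<1$ and $N<K$. In that case, take $r=\max\{1,\lfloor c_1N/48\rfloor\}$. Then $k$ satisfies the conditions above and is of order $N$, and $J=\lfloor U\rfloor$ is of order $K/\sqrt N$. Now (14) gives $T\ge c_\star(K/\sqrt N)^{1+\theta}$, which proves (5). ■

## References

[1] W. Dong, H. H. Yang, C. Feng, and C. Sun, "Hierarchical federated learning: The interplay of user mobility and data heterogeneity," manuscript.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] L. Liu, J. Zhang, S. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," in *Proc. IEEE ICC*, 2020.

[4] C. Feng, H. H. Yang, D. Hu, Z. Zhao, T. Q. S. Quek, and G. Min, "Mobility-aware cluster federated learning in hierarchical wireless networks," *IEEE Trans. Wireless Commun.*, vol. 21, no. 10, 2022.

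[5] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *Proc. AAAI*, 2022.

[6] T. Chen, J. Yan, Y. Sun, S. Zhou, D. Gündüz, and Z. Niu, "Mobility accelerates learning: Convergence analysis on hierarchical federated learning in vehicular networks," arXiv:2401.09656, 2024.

[7] P. Kairouz et al., "Advances and open problems in federated learning," *Found. Trends Mach. Learn.*, vol. 14, 2021.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[9] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[10] K. Gruntkowska, A. Tyurin, and P. Richtárik, "Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity," arXiv:2402.06412, 2024.

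[11] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836, 2025.

[12] S. Salehkaleybar, A. Sharifnassab, and S. J. Golestani, "One-shot federated learning: Theoretical limits and algorithms to achieve them," arXiv:1905.04634, 2019.

[13] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, vol. 57, 1998.

[14] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[15] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[16] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[17] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, 2008.

[18] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," in *Proc. NeurIPS*, 2018.

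[19] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *Proc. NeurIPS*, 2017.
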